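# Linear Wasserstein Regression at One Generic Base Point Is Universal for Multivariate Analytic Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein regression sends each distribution to the tangent space at a base point and fits a linear model there. For univariate distributions this is linear regression on quantile functions, whatever the base point. We show that in dimension $p\ge2$ the same construction can be fully nonparametric. Let the supports be fixed smooth, uniformly convex bodies, such as balls. For a Baire-generic smooth positive base density, linear functionals of the log map at that single base point uniformly approximate every continuous function on each class of uniformly real-analytic densities bounded away from zero. On these classes, the mean log map determines the law of a random distribution, and disjoint closed sets are linearly separable. Such base points also occur as Fréchet means. After Gaussian smoothing with a fixed bandwidth, ridge regression in one such tangent space is consistent for arbitrary distributional predictors on a compact set and bounded responses, also when only samples are observed. The results are qualitative and give no approximation rates.

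## 1 Introduction

Regression with distributions as predictors requires a substitute for the vector space structure on which linear models rely. Chen, Lin and Müller (2023) obtain one from the Wasserstein metric. They represent a distribution by its log map at the Fréchet mean and assume that the conditional mean of the response, itself log-mapped if it is a distribution, is linear in this representation. Zhang, Kokoszka and Petersen (2022) study a related autoregression. Both theories concern distributions on the line, where the model is linear in the quantile function.

Section S.7 of Chen, Lin and Müller (2023) proposes the same model on $\mathbb R^p$. Later work includes a version for Gaussian distributions (Okano and Imaizumi 2024) and regression through Kantorovich potentials (Kim and Zhu 2026). With a fixed base point, the log map is the linear optimal transport embedding of Wang et al. (2013). It is known to separate linearly certain classes generated from templates by shifts, scalings, shears and small perturbations of these (Aldroubi, Li and Rohde 2021; Moosmüller and Cloninger 2023; Khurana et al. 2023). To our knowledge these are the closest results on the expressive power of the linear model. Universal approximation has been obtained by adding a nonlinear kernel (Christmann and Steinwart 2010; Meunier, Pontil and Ciliberto 2022) or by using nonlinear architectures (Furuya, Nelsen and Cole 2026).

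Our goal is to determine which regression relations are linear in a single multivariate tangent space. For analytic predictor densities and a generic smooth base point, the answer is that every continuous relation is, up to an arbitrarily small error. The same base point works for all relations and all accuracies.

The mechanism is as follows. Let $A$ be the Jacobian of the optimal map. A small ripple with wave vector $\xi$ in the base density produces a ripple in the log map with amplitude proportional to $1/(\xi^\top A^{-1}\xi)$. A regression coefficient that oscillates at the same frequency reads off this amplitude. The amplitude is linear in $A$ when $p=1$ and nonlinear when $p\ge2$. We show that superimposed ripples generate enough functions of the derivatives of the optimal map to identify any law on the analytic classes considered.

Several ingredients have precedents. Recovering Taylor coefficients from high-frequency responses, and exploiting nonlinear interactions of small waves, are ideas from inverse problems (Lee and Uhlmann 1989; Kurylev, Lassas and Uhlmann 2018). Holmgren-type arguments for the injectivity of integral transforms appear in Boman and Quinto (1987). The use of Baire category to obtain one representation for all functions follows Kahane (1975).

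Genericity here is topological. We do not show that any standard reference distribution has the property, and the uniform distribution on a ball does not.

Section 2 states the approximation theorem and treats the Fréchet mean as base point. Section 3 gives the consistency result. All proofs are in the Supplement.

## 2 Methodology

### 2.1 Tangent Spaces and Linear Models

Let $\mathcal W(D)$ be the space of probability measures on $D\subset\mathbb R^p$ with finite second moments, equipped with the quadratic Wasserstein distance $d_W$. We identify absolutely continuous measures with their densities. Base points are supported on $D_0$ and predictors on $D$, and we assume:

**(A1)** $p\ge2$, and $D_0,D\subset\mathbb R^p$ are compact convex bodies whose boundaries are $C^\infty$ with positive principal curvatures.

The two bodies may coincide. Write $\mathcal S(D)$ for the strictly positive probability densities in $C^\infty(D)$, with the $C^\infty$ topology. This is a Baire space. For $R>0$ let
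$$\mathcal A_R=\{\mu\in\mathcal S(D):\ \mu\ge1/R,\ \ |\partial^\alpha\mu|\le R^{1+|\alpha|}\alpha!\ \text{ for all }\alpha\}.$$
This set is compact in $C^\infty(D)$, so its topology is also that of $d_W$. The union of the $\mathcal A_R$ consists of all positive densities on $D$ that extend real-analytically to a neighborhood of $D$. It is dense in $\mathcal W(D)$. It contains all finite Gaussian mixtures and all exponentials of polynomials, restricted to $D$ and normalized.

For $\rho\in\mathcal S(D_0)$, let $\varphi_{\rho,\mu}$ be the convex function whose gradient pushes $\rho$ forward to $\mu$ (Brenier 1991), normalized to have integral zero. The log map is
$$\mathrm{Log}_\rho\mu=\nabla\varphi_{\rho,\mu}-\mathrm{id}.$$
It belongs to the tangent space $T_\rho$, the closure of the smooth gradient fields in $L^2_\rho$. The linear regression functions at $\rho$ are
$$\mathcal L_\rho=\{\mu\mapsto\langle\beta,\mathrm{Log}_\rho\mu\rangle_\rho:\ \beta\in T_\rho\}.$$
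By orthogonal projection, these are exactly the functions $\mu\mapsto\int_{D_0}\beta\cdot\mathrm{Log}_\rho\mu\,dx$ with $\beta\in L^2(D_0;\mathbb R^p)$.

### 2.2 Universal Base Points

We call $\rho$ *universal* if $\mathcal L_\rho$ is dense in $C(\mathcal A_R)$, in the supremum norm, for every $R$.

**Theorem 1.** *Under (A1), the universal base points form a dense $G_\delta$ subset of $\mathcal S(D_0)$.*

Thus an arbitrarily small $C^\infty$ perturbation makes any smooth positive base density universal.

**Corollary 1.** *Assume (A1), let $\rho$ be universal and fix $R$.*

*(a) Every continuous map from $\mathcal A_R$ to a separable Hilbert space $H$ is a uniform limit of maps $\Gamma\circ\mathrm{Log}_\rho$, where $\Gamma:T_\rho\to H$ is bounded, linear and of finite rank.*

*(b) The log images of two disjoint closed subsets of $\mathcal A_R$ are separated by a hyperplane with positive margin.*

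*(c) Random elements $\nu_1,\nu_2$ of $\mathcal A_R$ have the same law if and only if $\mathbb E\,\mathrm{Log}_\rho\nu_1=\mathbb E\,\mathrm{Log}_\rho\nu_2$. They are independent if and only if the cross-covariance operator of their log maps is zero.*

Taking $H$ to be the tangent space of a distributional response, part (a) covers distribution-to-distribution regression. The next result shows that the restrictions on dimension, base point and predictor class cannot simply be dropped.

**Proposition 1.** *Even with an intercept, density fails in each of the following cases.*

*(a) $p=1$, the domains are intervals, and $\rho\in\mathcal S(D_0)$ is arbitrary.*

*(b) $D_0=D$ is the unit ball and $\rho$ is uniform.*

*(c) (A1) holds, $\rho\in\mathcal S(D_0)$ is arbitrary, and density is required on all compact subsets of $\mathcal S(D)$.*

### 2.3 The Fréchet Mean as Base Point

In the model of Chen, Lin and Müller (2023), the base point is the Fréchet mean of the predictor $\nu$. This is the minimizer of $\mathbb E\,d_W^2(\cdot,\nu)$ over $\mathcal W(\mathbb R^p)$. It is unique for absolutely continuous predictors (Panaretos and Zemel 2020).

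**Theorem 2.** *Assume (A1), and let $P$ be a law on $\mathcal A_R$. Suppose that one of the following holds.*

*(a) $\rho$ is any universal base point, and $\varepsilon\in(0,1)$ is sufficiently close to $1$.*

*(b) The Fréchet mean $\rho_0$ of $P$ lies in $\mathcal S(D_0)$, $\varepsilon\in(0,1)$ is arbitrary, and $\rho$ is a universal base point sufficiently close to $\rho_0$.*

*Then there is a compactly supported $\mu_*$ with bounded density such that $(1-\varepsilon)P+\varepsilon\delta_{\mu_*}$ has Fréchet mean $\rho$. The functions $c+\langle\beta,\mathrm{Log}_\rho\,\cdot\,\rangle_\rho$ are dense in $C(\mathcal A_R\cup\{\mu_*\})$.*

In case (b), adding one predictor value with arbitrarily small probability therefore makes the linear model at the Fréchet mean dense among all continuous regression functions.

## 3 Estimation

### 3.1 Distribution Estimation

Smoothing removes the need for analytic predictors. Fix a bandwidth $h>0$. For $\nu\in\mathcal W(D)$, let $S\nu$ be the probability density on $D$ proportional to
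$$x\mapsto\int\exp\{-|x-y|^2/(2h^2)\}\,d\nu(y).$$
We assume:

**(A2)** The pairs $(\nu_i,Y_i)$, $i=0,\dots,n$, are i.i.d. The predictors take values in $\mathcal W(D)$, and the responses in a bounded subset of a separable Hilbert space $H$.

**(A3)** Given $\nu_i$, we observe $m=m(n)$ independent draws from it, with empirical measure $\hat\nu_i$. For $i\ge1$ we observe $\hat Y_i$ with $\mathbb E\|\hat Y_i-Y_i\|^2\le\tau_n$.

Index $0$ denotes a new observation. No model is imposed on $\mathbb E(Y_i\mid\nu_i)$, and the predictors need not have densities.

### 3.2 Regression Operator Estimation and Asymptotic Theory

Fix a universal $\rho$ and put $\hat X_i=\mathrm{Log}_\rho S\hat\nu_i$. For $\kappa_n>0$, let $\hat\Gamma$ minimize
$$\frac1n\sum_{i=1}^n\|\hat Y_i-\Gamma\hat X_i\|^2+\kappa_n\|\Gamma\|_{\rm HS}^2$$
over Hilbert–Schmidt operators $\Gamma:T_\rho\to H$.

**Theorem 3.** *Assume (A1)–(A3). If $\kappa_n\to0$ and $\kappa_n^{-3}(n^{-1}+m^{-1}+\tau_n)\to0$, then*
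$$\mathbb E\|\hat\Gamma\hat X_0-\mathbb E(Y_0\mid\nu_0)\|^2\to0 .$$

If the responses are distributions on a compact interval, take $Y_i$ to be their quantile functions. Projecting $\hat\Gamma\hat X_0$ onto the set of quantile functions then estimates the conditional Fréchet mean consistently in $d_W$. The base point in Theorem 3 is fixed; we make no claim for the empirical Fréchet mean.

# Supplement

## S.1 Proofs and Ancillary Results

Assumption (A1) is in force, and $R$ is fixed in Sections S.1.2–S.1.4. Theorem 1 rests on two propositions. Proposition S1 shows that a small change of the base point makes certain nonlinear functionals nearly linear. Proposition S2 shows that these functionals are dense.

### S.1.1 Properties of Optimal Potentials

We use the following form of the global regularity theorem (Caffarelli 1996; Urbas 1997). The uniform bounds are the a priori estimates of Urbas, combined with Schauder theory. For $\rho\in\mathcal S(D_0)$ and $\mu\in\mathcal S(D)$, the gradient of $\varphi=\varphi_{\rho,\mu}$ is a smooth diffeomorphism of $D_0$ onto $D$, and
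$$\mu(\nabla\varphi)\det\nabla^2\varphi=\rho. \tag{S.1}$$
For every $l\ge1$ there is $l'$ with the following property. If both densities are at least $1/C_0$ and have $C^{l'}$ norm at most $C_0$, then $\|\nabla\varphi\|_{C^l}\le C$ and $\nabla^2\varphi\ge I/C$. Here $C$ depends only on $l$, $C_0$ and the domains.

**Lemma S1.** *For every $l$ there is $l'$ such that, for pairs $(\rho,\mu)$ and $(\tilde\rho,\tilde\mu)$ obeying these bounds and $e=\|\rho-\tilde\rho\|_2+\|\mu-\tilde\mu\|_2$,*
$$\|\nabla\varphi-\nabla\tilde\varphi\|_2\le Ce,\qquad\|\nabla\varphi-\nabla\tilde\varphi\|_{C^l}\le Ce^{3/4}.$$

*Proof.* This is the usual duality argument; compare Hütter and Rigollet (2021). Let $\psi,\tilde\psi$ be the Legendre transforms on $D$. Uniform convexity gives
$$\tilde\varphi(x)+\tilde\psi(y)-x\cdot y\ge c|y-\nabla\tilde\varphi(x)|^2.$$
Integrate against the optimal plan for $(\rho,\mu)$, and add the inequality with the roles exchanged. This yields
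$$c\|\nabla\varphi-\nabla\tilde\varphi\|_2^2\le\int(\tilde\varphi-\varphi)(\rho-\tilde\rho)+\int(\tilde\psi-\psi)(\mu-\tilde\mu).$$
The maps are bi-Lipschitz, so $\|\nabla\psi-\nabla\tilde\psi\|_2\le C\|\nabla\varphi-\nabla\tilde\varphi\|_2$. Poincaré's inequality gives the first bound. Interpolation with a bounded norm of sufficiently high order gives the second. ∎

In particular, $\mu\mapsto\varphi_{\rho,\mu}$ is continuous from $\mathcal A_R$ to $C^\infty(D_0)$.

### S.1.2 Oscillating Perturbations of the Base Point

A *local expression* is a polynomial in the symbols $\varphi_\alpha$, $|\alpha|\ge3$, and $r_\alpha$, $|\alpha|\ge1$. Its coefficients are smooth real functions of the positive definite matrix $A=(\varphi_\alpha)_{|\alpha|=2}$. Substituting $\varphi_\alpha=\partial^\alpha\varphi_{\rho,\mu}$ and $r_\alpha=\partial^\alpha\log\rho$ in an expression $F$ gives a function $F[\rho,\mu]$ on $D_0$.

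We give $\varphi_\alpha$ the *weight* $|\alpha|-2$ and $r_\alpha$ the weight $|\alpha|$; weights add under multiplication. The *degree* of a monomial is its number of factors $\varphi_\alpha$ with $|\alpha|\ge3$. An expression is *1-homogeneous* if replacing $\varphi$ by $c\varphi$, $c>0$, multiplies it by $c$.

Write $a=A^{-1}$ and $q_\xi=\xi^\top a\xi$ for $\xi\ne0$. The cofactor matrix of a Hessian is divergence-free. Hence, for small $u$ supported in the interior of $D_0$,
$$\mu(\nabla\varphi+\nabla u)\det(\nabla^2\varphi+\nabla^2u)=\rho(1+Lu)+O(\|u\|_{C^2}^2),\qquad Lu=\rho^{-1}\mathrm{div}(\rho\,a\nabla u). \tag{S.2}$$
With $L_\xi u=2(a\xi)\cdot\nabla u+uL(\xi\cdot x)$, we have
$$L(e^{z\xi\cdot x}u)=e^{z\xi\cdot x}(z^2q_\xi+zL_\xi+L)u.$$
The formal solution of $Lu=e^{z\xi\cdot x}$ is therefore $e^{z\xi\cdot x}\sum_{j\ge0}z^{-2-j}u_j$, where
$$u_{-1}=0,\qquad u_0=1/q_\xi,\qquad u_j=-(L_\xi u_{j-1}+Lu_{j-2})/q_\xi. \tag{S.3}$$
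Each $u_j$ is a 1-homogeneous local expression of weight $j$, with coefficients analytic in $A$.

Define derivations $\delta_{\xi,k}$ by expanding the first variation of $F$:
$$\sum_kz^{-k}\delta_{\xi,k}F=\sum_{|\alpha|\ge2}\frac{\partial F}{\partial\varphi_\alpha}(\partial+z\xi)^\alpha\sum_{j\ge0}z^{-2-j}u_j+\sum_{|\alpha|\ge1}\frac{\partial F}{\partial r_\alpha}(z\xi)^\alpha. \tag{S.4}$$
For $k\ge0$, the derivation $\delta_{\xi,k}$ raises weight by $k$, preserves 1-homogeneity and annihilates every $r_\alpha$. For a function $f$ of $A$ alone,
$$\delta_{\xi,0}f=f'(A)[\xi\xi^\top]/q_\xi. \tag{S.5}$$

Let $\mathcal V$ be the smallest linear space that contains $F_0=\operatorname{tr}A-p$ and is invariant under all $\delta_{\xi,k}$ with $k\ge0$.

Call a finite set $\mathcal F$ of expressions *readable* if the following holds. Given an open set $O\subset\mathcal S(D_0)$, a point $\rho\in O$, finitely many $\chi\in C_c^\infty(\operatorname{int}D_0)$ and $\eta>0$, there is one $\rho'\in O$ such that all the functions
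$$\mu\mapsto\int\chi\,F[\rho,\mu]\,dx,\qquad F\in\mathcal F,$$
lie within $\eta$ of $\mathcal L_{\rho'}$ in $C(\mathcal A_R)$.

**Proposition S1.** *Every finite subset of $\mathcal V$ is readable.*

*Proof.* The set $\{F_0\}$ is readable, because $\int\chi F_0[\rho,\mu]=-\int\nabla\chi\cdot\mathrm{Log}_\rho\mu$. Finite subsets of the span of a readable set are readable. It thus suffices to show that a readable set $\mathcal F$ stays readable when we adjoin $\delta_{\xi,k}F$ for $F\in\mathcal F$, $0\le k\le K$ and finitely many $\xi$. Fix $O,\rho,\eta$ and the test functions. Let $l\ge2$ bound the order of the derivatives occurring in $\mathcal F$.

*The perturbation.* For each $\xi$ choose a set $J_\xi$ of $l+K+1$ positive numbers, in such a way that all vectors $\pm t\xi$, $t\in J_\xi$, are distinct. Let $\vartheta\in C_c^\infty(\operatorname{int}D_0)$ equal $1$ near the supports of the test functions. Set
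$$g=\sum_\xi\sum_{t\in\pm J_\xi}e^{i\lambda t\xi\cdot x},\qquad\epsilon=\lambda^{-N},\qquad\rho_\lambda=\frac{\rho(1+\epsilon\vartheta g)}{\int\rho(1+\epsilon\vartheta g)}.$$
Choose the integer $N\ge\max\{l',2K+2l+2\}$ so large that $\rho_\lambda\in O$ for all large $\lambda$. The denominator differs from $1$ by less than any power of $1/\lambda$. All estimates below are uniform in $\mu\in\mathcal A_R$ as $\lambda\to\infty$.

*An approximate potential.* Run (S.3) from $\vartheta/q_\xi$ in place of $1/q_\xi$, and call the results $\tilde u_{\xi,j}$. They are compactly supported, and they equal $u_j[\rho,\mu]$ near the supports of the test functions. The real function
$$U=\sum_\xi\sum_{t\in\pm J_\xi}e^{i\lambda t\xi\cdot x}\sum_{j=0}^N(i\lambda t)^{-2-j}\tilde u_{\xi,j}$$
satisfies $\|U\|_{C^{j+2}}=O(\lambda^j)$ for $j\ge0$, and $LU=\vartheta g+O(\epsilon)$.

For large $\lambda$, the function $\tilde\varphi=\varphi_{\rho,\mu}+\epsilon U$ is uniformly convex and agrees with $\varphi_{\rho,\mu}$ near $\partial D_0$. Its gradient therefore maps $D_0$ onto $D$. It is the optimal map to $\mu$ from $\tilde\rho=\mu(\nabla\tilde\varphi)\det\nabla^2\tilde\varphi$. By (S.2), $\|\tilde\rho-\rho_\lambda\|_\infty=O(\epsilon^2)$. Both densities are bounded below and bounded in $C^{l'}$, so Lemma S1 gives
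$$\|\nabla\varphi_{\rho_\lambda,\mu}-\nabla\tilde\varphi\|_{C^l}=O(\epsilon^{3/2}).$$

*Extracting the coefficients.* Taylor's formula and (S.4) now show that, on the supports of the test functions,
$$F[\rho_\lambda,\mu]=F[\rho,\mu]+\epsilon\sum_{\xi,t}e^{i\lambda t\xi\cdot x}\sum_{j=-l}^K(i\lambda t)^{-j}(\delta_{\xi,j}F)[\rho,\mu]+O(\epsilon\lambda^{-K-1}). \tag{S.6}$$
The remainders $O(\epsilon^2\lambda^{2l})$ and $O(\epsilon^{3/2})$ have been absorbed, using the choice of $N$.

Multiply (S.6) by $\epsilon^{-1}\chi e^{-i\lambda t\xi\cdot x}$ and integrate. By repeated integration by parts, each explicit term that still oscillates contributes less than any power of $1/\lambda$. Hence
$$\epsilon^{-1}\int\chi e^{-i\lambda t\xi\cdot x}F[\rho_\lambda,\mu]=\sum_{j=-l}^K(i\lambda t)^{-j}\int\chi\,(\delta_{\xi,j}F)[\rho,\mu]+O(\lambda^{-K-1}).$$
Solve the Vandermonde system $\sum_{t\in J_\xi}c_tt^{-j}=\mathbf 1\{j=k\}$, $-l\le j\le K$, and put
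$$\chi'=\operatorname{Re}\Big\{(i\lambda)^k\epsilon^{-1}\chi\sum_{t\in J_\xi}c_te^{-i\lambda t\xi\cdot x}\Big\}.$$
Then
$$\int\chi'F[\rho_\lambda,\mu]=\int\chi\,(\delta_{\xi,k}F)[\rho,\mu]+O(1/\lambda).$$
Also $\int\chi F[\rho_\lambda,\mu]\to\int\chi F[\rho,\mu]$, by (S.6).

Fix $\lambda$ so that all these errors are below $\eta/2$. Neither $\rho_\lambda$ nor the functions $\chi'$ depend on $\mu$. Applying the readability of $\mathcal F$ at $\rho_\lambda\in O$, with the test functions $\chi,\chi'$ and tolerance $\eta/2$, completes the proof. ∎

### S.1.3 Functions of the Hessian

**Lemma S2.** *Every smooth 1-homogeneous function of $A$ is a limit of functions of $A$ belonging to $\mathcal V$, locally uniformly with all derivatives.*

*Proof.* Let $\mathcal H$ be the closed linear space of such limits. By (S.5), $\delta_{\omega,0}F_0=|\omega|^2/q_\omega$, so $1/q_\omega\in\mathcal V$. The vector field (S.5) has the flow
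$$\Phi^\xi_\tau(A)=A+(e^\tau-1)\xi\xi^\top/q_\xi(A).$$
The function $(1/q_\omega)\circ\Phi^{\xi_p}_{\tau_p}\circ\dots\circ\Phi^{\xi_1}_{\tau_1}$ is jointly analytic in $\tau\in\mathbb R^p$ and $A$. Its Taylor coefficients at $\tau=0$ lie in $\mathcal V$. A compactly supported distribution that annihilates $\mathcal H$ therefore annihilates this function for all $\tau$. By the Hahn–Banach theorem, the function belongs to $\mathcal H$.

Take $\xi_1,\dots,\xi_p$ to be the standard basis, $\omega=\sum_k\xi_k$ and $e^{\tau_k}-1=T/s_k$, where $s_k>0$. The $k$th flow replaces the current inverse matrix $a$ by
$$a-\frac{T}{T+s_k}\,\frac{a\xi_k\xi_k^\top a}{a_{kk}}.$$
As $T\to\infty$, these updates become Gaussian elimination. The successive denominators converge smoothly to the pivots $c_k=\Delta_k(a)/\Delta_{k-1}(a)$ of the initial matrix, where $\Delta_k$ is the $k$th leading principal minor and $\Delta_0=1$. The final value of $A$, divided by $T$, thus converges to $\operatorname{diag}(1/(s_kc_k))$. By homogeneity,
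$$\Big(\sum_ks_kc_k\Big)^{-1}\in\mathcal H.$$

Differentiating in $s$ at $(1,\dots,1)$ shows that $\mathcal H$ contains $(\sum_kc_k)^{-1}$ times any polynomial in $c/\sum_kc_k$. It therefore contains every smooth function of $c\in(0,\infty)^p$ that is homogeneous of order $-1$. The same argument applies when the $\xi_k$ are the columns of an invertible matrix $G$. Consequently,
$$(\det a)^{-(1+\sum_kkn_k)/p}\prod_{k=1}^p\Delta_k(G^\top aG)^{n_k}\in\mathcal H\qquad\text{for all integers }n_k\ge0.$$
The products in this display span all polynomials on symmetric matrices (Faraut and Korányi 1994, Theorem XI.2.4). Polynomials are dense among the smooth functions on $\{a>0,\ \det a=1\}$, and the claim follows by homogeneity. ∎

### S.1.4 Higher Derivatives of the Potential

Let $\mathfrak g$ be the Lie algebra generated by the $\delta_{\xi,k}$ with $k\ge1$. It is graded by weight and preserves $\mathcal V$. Identify a linear form $\sum_{|\alpha|\ge2}c_\alpha\varphi_\alpha$ with the polynomial $\sum c_\alpha\eta^\alpha$ in $\eta\in\mathbb R^p$.

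Fix a positive definite $A_0$. For $\delta\in\mathfrak g$ and a linear form $\pi$, let $\bar\delta\pi$ be the part of degree one of $\delta\pi$, evaluated at $A=A_0$ and $r_\alpha=0$. Since $\delta$ raises weight, $\delta\pi$ has no part of degree zero when the $r_\alpha$ vanish. It follows that $\overline{[\delta,\delta']}=[\bar\delta,\bar\delta']$.

**Lemma S3.** *Let $b\neq0$ be a linear form in the entries of $A$ that vanishes at $A_0$. Then $\mathcal I=\{\bar\delta b:\delta\in\mathfrak g\}$ is the span of all $\varphi_\alpha$ with $|\alpha|\ge3$.*

*Proof.* The construction (S.3)–(S.4) is invariant under linear changes of $x$, so we may take $A_0=I$. Then $b$ is a nonzero harmonic quadratic. Put $s=|\cdot|^2$. Since $p\ge2$, $s$ is a prime real polynomial, and it does not divide $b$.

*An explicit formula.* For $\varphi=|x|^2/2+w$ and constant $\rho$, we have $L=\Delta-\mathrm{div}(\nabla^2w\,\nabla\,\cdot\,)$ to first order in $w$. Take $w=e^{\eta\cdot x}$ and solve $Lu=e^{z\xi\cdot x}$ to this order. For a homogeneous polynomial $\pi$, we find that $\bar\delta_{\xi,k}\pi$ is the part of order $\deg\pi+k$ in the Taylor expansion in $\eta$ of
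$$\pi(\zeta)\,\frac{(\xi\cdot\eta)(\zeta\cdot\eta)}{|\xi|^2|\zeta|^2},\qquad\zeta=\xi+\eta. \tag{S.7}$$
In particular,
$$\bar\delta_{\xi,1}\pi=\frac{\xi\cdot\eta}{|\xi|^2}\,\pi\qquad\text{if }s\text{ divides }\pi. \tag{S.8}$$

On homogeneous polynomials of order $n\ge3$, use the inner product $\langle v,\pi\rangle=v(\partial)\pi$. Insert the identity $4(\xi\cdot\eta)(\zeta\cdot\eta)=(|\zeta|^2-|\xi|^2)^2-|\eta|^4$ in (S.7). As functions of $\xi$, we obtain
$$4s\,\langle v,\bar\delta_{\xi,n-2}b\rangle=s^2\,v(\partial)(b/s)-(\Delta^2v)(\partial)(b/s)+\text{a polynomial}. \tag{S.9}$$
The right side equals $(-2)^nn!\,vb/s^{n-1}$ plus a polynomial divided by $s^{n-2}$. Hence
$$s\text{ divides }v\text{ whenever (S.9) is a polynomial.} \tag{S.10}$$

*Weight one.* We claim that the pairs $(\bar\delta_{\xi,1}b,\ \xi/|\xi|^2)$ span the product of the space of cubic forms with $\mathbb R^p$. Suppose that $(v,c)$ is orthogonal to all of them. Then (S.9) equals $-4c\cdot\xi$, so $v=sv_1$ with $v_1$ linear. Since $\Delta^2v=0$ and $\Delta(b/s)=-2p\,b/s^2$, the right side of (S.9) is $8p\,bv_1/s$ plus a polynomial. Thus $v_1=0$, and then $c=0$. This proves the claim.

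It follows that $\mathcal I$ contains all cubic forms. By (S.8), it also follows that for every linear function $\ell(\eta)$ there is $\delta^\ell\in\mathfrak g$ such that $\bar\delta^\ell b=0$ and $\bar\delta^\ell\pi=\ell\pi$ for all multiples $\pi$ of $s$.

*Higher weights.* If $\pi=\bar\delta b$ is a multiple of $s$, then
$$\ell\pi=\overline{[\delta^\ell,\delta]}\,b\in\mathcal I.$$
By induction, $\mathcal I$ contains all homogeneous multiples of $s$ of order at least three. Now let $v$ be homogeneous of order $n\ge3$ and orthogonal to the elements of $\mathcal I$ of that order. By (S.10), $v$ is a multiple of $s$. So $v\in\mathcal I$, and hence $v=0$. ∎

We also need Holmgren's theorem in the following form.

**Lemma S4.** *Let finitely many distributions $m_\gamma$, defined near $y_0=(t_0,y_0')$, vanish for $t>t_0$. Suppose that they solve a square linear system with analytic coefficients, in which $m_\gamma$ is differentiated at most $n_\gamma\ge1$ times. If the matrix of coefficients of the terms $\partial_t^{n_\gamma}m_\gamma$ is invertible at $y_0$, then all $m_\gamma$ vanish near $y_0$.*

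*Proof.* Solve the system for the terms $\partial_t^{n_\gamma}m_\gamma$. The vector $V$ of all $\partial^\alpha m_\gamma$ with $|\alpha|<n_\gamma$ then satisfies
$$\partial_tV=\sum_jB_j\partial_{y'_j}V+B_0V$$
with analytic matrices $B_j$. By Holmgren's theorem (Treves 1975, Section 21), a distribution solution of such a system that vanishes for $t>t_0$ vanishes near $y_0$. ∎

**Proposition S2.** *Let $\rho\in\mathcal S(D_0)$ be a polynomial and $x_0\in\operatorname{int}D_0$. The functions $\mu\mapsto F[\rho,\mu](x_0)$, $F\in\mathcal V$, are dense in $C(\mathcal A_R)$.*

*Proof.* All expressions are evaluated at $\rho$ and $x_0$. Let $M$ be a finite signed measure on $\mathcal A_R$ that annihilates $\mathcal V$. We must show that $M=0$. By Lemma S2,
$$\int\delta_1\cdots\delta_nf\,dM=0 \tag{S.11}$$
for all $n\ge0$, all $\delta_i\in\mathfrak g$ and all smooth 1-homogeneous functions $f(A)$.

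Use the coordinates $y=(A_{ij}/A_{22})_{i\le j,\,(i,j)\ne(2,2)}$, the first of which is $t=A_{11}/A_{22}$. Let $\gamma$ be a monomial in the $\varphi_\alpha$, $|\alpha|\ge3$, and let $n_\gamma$ be its degree. Define $m_\gamma$ as the image of the measure $A_{22}^{1-n_\gamma}\gamma\,dM$ under $\mu\mapsto y$. It has compact support. We prove that $m_\gamma=0$ by induction on the weight $k$ of $\gamma$. The case $k=0$ is (S.11) with $n=0$.

*A differential system.* Let $k\ge1$. Consider a word $W=\delta_1\cdots\delta_n$ whose factors have positive weights adding up to $k$. The terms of $Wf$ that contain some $r_\alpha$ integrate to zero by the induction hypothesis, because $r_\alpha(x_0)$ does not depend on $\mu$.

By the chain rule, the remaining terms have the form
$$\sum_{j=1}^nf^{(j)}(A)[E_j],\qquad E_n=\delta_1A\otimes\dots\otimes\delta_nA, \tag{S.12}$$
with all $r_\alpha$ set to zero. The entries of $E_j$ have weight $k$ and coefficients analytic in $A$. Every monomial in $E_j$ has degree at least $j$. Indeed, no $\delta_i$ lowers the degree, and each differentiation of $f$ brings a factor $\delta_iA$ of degree at least one.

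Take $f=A_{22}\psi(y)$, with $\psi$ an arbitrary test function. By homogeneity, (S.12) becomes
$$\sum_\gamma A_{22}^{1-n_\gamma}\gamma\,(Q_{W,\gamma}\psi)(y),$$
where $\gamma$ runs over the finitely many monomials of weight $k$. Each $Q_{W,\gamma}$ is a differential operator of order at most $n_\gamma$ with analytic coefficients. In terms of formal adjoints, (S.11) states that
$$\sum_\gamma Q_{W,\gamma}^*m_\gamma=0. \tag{S.13}$$

*Uniqueness for the system.* Suppose that some $m_\gamma$ of weight $k$ is nonzero. Choose $y_0$ in the union of their supports with maximal first coordinate $t_0$. Let $A_0$ be the corresponding matrix with $A_{22}=1$. The differential of $t$ at $A_0$ is the linear form $b=A_{11}-t_0A_{22}$, which vanishes at $A_0$.

Let $c_{W,\gamma}$ be the coefficient of $\partial_t^{n_\gamma}$ in $Q_{W,\gamma}$ at $y_0$, and put $\sigma_W=\sum_\gamma c_{W,\gamma}\gamma$. Only the term $j=n_\gamma$ of (S.12) contributes to $c_{W,\gamma}$. Therefore
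$$\sigma_W=(\bar\delta_1b)\cdots(\bar\delta_nb)+\text{terms of degree less than }n.$$
By Lemma S3, the product can be any prescribed monomial of weight $k$ and degree $n$. Induction on $n$ shows that the $\sigma_W$ span all polynomials of weight $k$.

We can therefore select from (S.13) a square system whose matrix $(c_{W,\gamma})$ is invertible. Passing to adjoints only changes the signs of its columns. Lemma S4 shows that all $m_\gamma$ of weight $k$ vanish near $y_0$, contrary to the choice of $y_0$. This completes the induction.

*Separation of points.* We have shown that $A_{22}\,dM$ annihilates every polynomial in the ratios $\varphi_\alpha/A_{22}$, $|\alpha|\ge2$. These ratios are continuous on $\mathcal A_R$.

Smooth solutions of analytic elliptic equations are analytic (Morrey 1958). By (S.1), each $\varphi_{\rho,\mu}$ is thus analytic in $\operatorname{int}D_0$. If all ratios agree for $\mu$ and $\mu'$, it follows that
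$$\nabla\varphi_{\rho,\mu'}=c\nabla\varphi_{\rho,\mu}+v$$
for some $c>0$ and $v\in\mathbb R^p$. Then $D=cD+v$, which forces $c=1$, $v=0$ and $\mu'=\mu$. The Stone–Weierstrass theorem gives $A_{22}\,dM=0$, and hence $M=0$. ∎

### S.1.5 Proofs for Section 2

*Proof of Theorem 1.* For $G\in C(\mathcal A_R)$ and $\eta>0$, let $O(R,G,\eta)$ be the set of $\rho\in\mathcal S(D_0)$ for which $G$ is at distance less than $\eta$ from $\mathcal L_\rho$. This set is open. Indeed, for fixed $\beta$, Lemma S1 shows that $\int\beta\cdot\mathrm{Log}_\rho\mu\,dx$ is continuous in $\rho$, uniformly in $\mu\in\mathcal A_R$.

It is also dense. Every nonempty open set $O\subset\mathcal S(D_0)$ contains a polynomial density $\rho$. Proposition S2 gives $F\in\mathcal V$ such that $F[\rho,\cdot](x_0)$ is within $\eta/4$ of $G$. An approximate identity $\chi$ at $x_0$ brings $\int\chi F[\rho,\cdot]$ within $\eta/2$ of $G$. Proposition S1 then gives $\rho'\in O\cap O(R,G,\eta)$.

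The universal base points are exactly the intersection of these sets, taken over integers $R$, over $G$ in a countable dense subset of $C(\mathcal A_R)$ and over rational $\eta>0$. Baire's theorem completes the proof. ∎

*Proof of Corollary 1.* For (a), approximate the compact range by its projection on a finite-dimensional subspace, and then approximate each coordinate. For (b), approximate within $1/2$ a continuous function that equals $1$ on one set and $-1$ on the other. For (c), the conditions on the log maps say that $\mathbb EG(\nu_1)=\mathbb EG(\nu_2)$, respectively $\operatorname{cov}\{G(\nu_1),G'(\nu_2)\}=0$, for all $G,G'\in\mathcal L_\rho$. These identities pass to uniform limits, and hence to all continuous functions. The converses are immediate. ∎

*Proof of Proposition 1.* It suffices to find three distinct admissible densities such that one log map is the average of the other two.

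In (a), average the quantile functions of two distinct positive analytic densities. The average is again the quantile function of such a density.

In (b), push $\rho$ forward by $x\mapsto x+t(1-|x|^2)x$ for $t\in\{-t_1,0,t_1\}$, with $t_1$ small. These maps are gradients of convex functions and analytic diffeomorphisms of the closed ball.

In (c), use the potentials $\varphi_{\rho,\mu}+tu$ in the same way, for any $\mu\in\mathcal S(D)$ and any nonzero $u\in C_c^\infty(\operatorname{int}D_0)$. ∎

*Proof of Theorem 2.* Let $x'$ denote the projection of $x\in\mathbb R^p$ on $D_0$. For a smooth, uniformly convex $\varphi$ on $D_0$, define
$$\check\varphi(x)=\max_{z\in D_0}\{\varphi(z)+\nabla\varphi(z)\cdot(x-z)\},\qquad e_\varphi(x)=\check\varphi(x)-\varphi(x')-\nabla\varphi(x')\cdot(x-x').$$
Thus $\check\varphi$ is a convex extension of $\varphi$, and $e_\varphi(x)$ is the maximum over $z\in D_0$ of
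$$\{\nabla\varphi(z)-\nabla\varphi(x')\}\cdot(x-x')-\{\varphi(x')-\varphi(z)-\nabla\varphi(z)\cdot(x'-z)\}.$$
Any maximizer satisfies $|z-x'|\le C|x-x'|$. Therefore
$$|e_\varphi(x)-e_\psi(x)|\le C\|\nabla^2\varphi-\nabla^2\psi\|_\infty|x-x'|^2,\qquad e_{|\cdot|^2/2}=0, \tag{S.14}$$
where $C$ depends only on upper and lower bounds for the Hessians.

*An optimality criterion.* By Kantorovich duality, for $\omega\in\mathcal W(\mathbb R^p)$,
$$\tfrac12d_W^2(\omega,\mu)-\tfrac12d_W^2(\rho,\mu)\ge\int\big(\tfrac12|x|^2-\check\varphi_{\rho,\mu}\big)\,d(\omega-\rho). \tag{S.15}$$
Hence $\rho$ is the Fréchet mean of $\nu$ if $\frac12|x|^2-\mathbb E\check\varphi_{\rho,\nu}$ attains its minimum at every point of $D_0$. This condition is equivalent to
$$\mathbb E\nabla\varphi_{\rho,\nu}=\mathrm{id}\ \text{ on }D_0,\qquad\mathbb E\,e_{\varphi_{\rho,\nu}}(x)\le\tfrac12|x-x'|^2\ \text{ on }\mathbb R^p. \tag{S.16}$$

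For laws on $\mathcal A_R$ the condition is also necessary. The dual potential on $D$ is unique up to a constant, so the two sides of (S.15) agree to first order along $\omega=(1-t)\rho+t\delta_x$; see the proof of Proposition 7.17 in Santambrogio (2015). The difference quotients are monotone in $t$ by convexity, which allows us to take expectations.

*The construction.* Set
$$\varphi_*=\varepsilon^{-1}\Big\{\tfrac12|x|^2-(1-\varepsilon)\int\varphi_{\rho,\mu}\,dP(\mu)\Big\},\qquad\mu_*=(\nabla\varphi_*)\#\rho.$$
In case (a), $\nabla^2\varphi_*\to I$ uniformly as $\varepsilon\to1$. In case (b), the same holds as $\rho\to\rho_0$, by Lemma S1 and (S.16) at $\rho_0$. So $\varphi_*$ is uniformly convex and $\mu_*$ has bounded density.

The law $(1-\varepsilon)P+\varepsilon\delta_{\mu_*}$ satisfies the first condition in (S.16) by construction. By (S.14), the expectation in the second condition is $o(1)|x-x'|^2$ in case (a). It is at most $\{(1-\varepsilon)/2+o(1)\}|x-x'|^2$ in case (b). Hence $\rho$ is the Fréchet mean.

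*Density.* Suppose that $M+c\delta_{\mu_*}$ annihilates the constants and $\mathcal L_\rho$, where $M$ is a signed measure on $\mathcal A_R$. Since
$$\varepsilon\,\mathrm{Log}_\rho\mu_*=-(1-\varepsilon)\int\mathrm{Log}_\rho\mu\,dP(\mu),$$
universality gives $M=c(1-\varepsilon)P/\varepsilon$. The total mass is then $c/\varepsilon$. Thus $c=0$ and $M=0$. ∎

### S.1.6 Proof for Section 3

*Proof of Theorem 3.* The Gaussian kernel is entire and bounded below on $D\times D$. By Cauchy's estimates, $S$ maps $\mathcal W(D)$ continuously into one class $\mathcal A_R$. By analytic continuation, $S\nu$ determines the Gaussian convolution of $\nu$ up to a constant factor, and hence determines $\nu$. Since $\mathcal W(D)$ is compact, $S$ is a homeomorphism onto its image.

Write $X_i=\mathrm{Log}_\rho S\nu_i$ and $g(\nu_0)=\mathbb E(Y_0\mid\nu_0)$. Continuous maps with finite-dimensional range are dense in $L^2$. Tietze's extension theorem and Corollary 1(a) therefore give
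$$\inf_\Gamma\mathbb E\|\Gamma X_0-g(\nu_0)\|^2=0,$$
where the infimum is over operators of finite rank.

Let $\mathcal C=\mathbb E(X_0\otimes X_0)$, $\mathcal K=\mathbb E(Y_0\otimes X_0)$ and $\Gamma_n=\mathcal K(\mathcal C+\kappa_n)^{-1}$. The operator $\Gamma_n$ minimizes $\mathbb E\|\Gamma X_0-g(\nu_0)\|^2+\kappa_n\|\Gamma\|_{\rm HS}^2$. Consequently,
$$\mathbb E\|\Gamma_nX_0-g(\nu_0)\|^2\to0,\qquad\|\Gamma_n\|_{\rm HS}^2=O(1/\kappa_n).$$

The normalizing constant in $S$ is bounded below, so $\mathbb E\|S\hat\nu_i-S\nu_i\|_2^2=O(1/m)$. By Lemma S1, $\mathbb E\|\hat X_i-X_i\|^2=O(1/m)$. Let $\hat{\mathcal C}$ and $\hat{\mathcal K}$ be the empirical operators based on $(\hat X_i,\hat Y_i)$. Since $X_i$, $\hat X_i$ and $Y_i$ are bounded,
$$\mathbb E\|\hat{\mathcal C}-\mathcal C\|_{\rm HS}^2+\mathbb E\|\hat{\mathcal K}-\mathcal K\|_{\rm HS}^2=O(n^{-1}+m^{-1}+\tau_n).$$
The identity
$$\hat\Gamma-\Gamma_n=\{\hat{\mathcal K}-\mathcal K-\Gamma_n(\hat{\mathcal C}-\mathcal C)\}(\hat{\mathcal C}+\kappa_n)^{-1}$$
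then yields $\mathbb E\|\hat\Gamma-\Gamma_n\|_{\rm HS}^2=O\{\kappa_n^{-3}(n^{-1}+m^{-1}+\tau_n)\}$. Finally,
$$\hat\Gamma\hat X_0-g(\nu_0)=(\hat\Gamma-\Gamma_n)\hat X_0+\Gamma_n(\hat X_0-X_0)+\{\Gamma_nX_0-g(\nu_0)\},$$
and each term tends to zero in mean square. ∎

## References

Aldroubi, A., Li, S. and Rohde, G. K. (2021). Partitioning signal classes using transport transforms for data analysis and machine learning. *Sampling Theory, Signal Processing, and Data Analysis* 19.

Boman, J. and Quinto, E. T. (1987). Support theorems for real-analytic Radon transforms. *Duke Mathematical Journal* 55.

Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Communications on Pure and Applied Mathematics* 44.

Caffarelli, L. A. (1996). Boundary regularity of maps with convex potentials II. *Annals of Mathematics* 144.

Chen, Y., Lin, Z. and Müller, H.-G. (2023). Wasserstein regression. *Journal of the American Statistical Association* 118. arXiv:2006.09660.

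Christmann, A. and Steinwart, I. (2010). Universal kernels on non-standard input spaces. *Advances in Neural Information Processing Systems* 23.

Faraut, J. and Korányi, A. (1994). *Analysis on Symmetric Cones.* Oxford University Press.

Furuya, T., Nelsen, N. H. and Cole, F. (2026). Universal approximation of measure-to-measure operators by pushforwards. arXiv:2609.35483.

Hütter, J.-C. and Rigollet, P. (2021). Minimax estimation of smooth optimal transport maps. *Annals of Statistics* 49.

Kahane, J.-P. (1975). Sur le théorème de superposition de Kolmogorov. *Journal of Approximation Theory* 13.

Khurana, V., Kannan, H., Cloninger, A. and Moosmüller, C. (2023). Supervised learning of sheared distributions using linearized optimal transport. *Sampling Theory, Signal Processing, and Data Analysis* 21.

Kim, K. and Zhu, C. (2026). Kantorovich regression analysis of random distributions with mixed predictors. arXiv:2603.08511.

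Kurylev, Y., Lassas, M. and Uhlmann, G. (2018). Inverse problems for Lorentzian manifolds and non-linear hyperbolic equations. *Inventiones Mathematicae* 212.

Lee, J. M. and Uhlmann, G. (1989). Determining anisotropic real-analytic conductivities by boundary measurements. *Communications on Pure and Applied Mathematics* 42.

Meunier, D., Pontil, M. and Ciliberto, C. (2022). Distribution regression with sliced Wasserstein kernels. *International Conference on Machine Learning.*

Moosmüller, C. and Cloninger, A. (2023). Linear optimal transport embedding: provable Wasserstein classification for certain rigid transformations and perturbations. *Information and Inference* 12.

Morrey, C. B. (1958). On the analyticity of the solutions of analytic non-linear elliptic systems of partial differential equations, I. *American Journal of Mathematics* 80.

Okano, R. and Imaizumi, M. (2024). Distribution-on-distribution regression with Wasserstein metric: multivariate Gaussian case. *Journal of Multivariate Analysis* 203.

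Panaretos, V. M. and Zemel, Y. (2020). *An Invitation to Statistics in Wasserstein Space.* Springer.

Santambrogio, F. (2015). *Optimal Transport for Applied Mathematicians.* Birkhäuser.

Treves, F. (1975). *Basic Linear Partial Differential Equations.* Academic Press.

Urbas, J. (1997). On the second boundary value problem for equations of Monge–Ampère type. *Journal für die reine und angewandte Mathematik* 487.

Wang, W., Slepčev, D., Basu, S., Ozolek, J. A. and Rohde, G. K. (2013). A linear optimal transportation framework for quantifying and visualizing variations in sets of images. *International Journal of Computer Vision* 101.

Zhang, C., Kokoszka, P. and Petersen, A. (2022). Wasserstein autoregressive models for density time series. *Journal of Time Series Analysis* 43.
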